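\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Pa}{Pa}
\allowdisplaybreaks

\begin{document}

\title{Long-Horizon Minimax Rates for Euclidean Distributed Composite Optimization with Noisy Subgradients over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of $m$ agents minimizes an average of private nonsmooth convex composite functions over a $B$-connected time-varying network, whose doubly stochastic weights are at least $\eta$ on every link. In each round every agent obtains one stochastic subgradient, with mean of norm at most $G$ and variance at most $\sigma^2$. We determine the best dimension-free accuracy that any algorithm can guarantee with probability $1-\delta$ after $T$ rounds. The setting is the Euclidean norm, independent oracle calls, known problem constants and messages of unrestricted length. For $\delta\le1/20$ and $T$ above an explicit polynomial threshold, the answer is, up to absolute constants,
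\[
\frac{R}{\sqrt T}\Big(G+\sigma\sqrt{\frac{\log(1/\delta)}{m}}+\min\Big\{\sigma,\ \sqrt{G\sigma}\,\Big(\frac B\eta\Big)^{1/4},\ G\sqrt{mB}\Big\}\Big),
\]
where $R$ bounds the initial distance to a solution. The middle entry of the minimum does not depend on $m$. It can beat both local computation and network-wide mini-batching by a power of $m$. The upper bound needs only finite variance and the lower bound holds for bounded noise, so the same formula gives the minimax rate for every sub-Weibull class, with constants depending on the tail parameter. Both bounds come from one combinatorial quantity, the quorum depth of the network. This quantity also determines the long-horizon rate, within a factor $O(\log m)$, on each individual graph sequence with bounded flooding time and a worst-case starting round.
\end{abstract}

\section{Introduction}

In distributed optimization (DO), agents minimize the average of their private objectives while talking only to their current neighbors. For nonsmooth convex objectives, distributed subgradient and dual averaging methods have been analyzed under weak connectivity conditions \cite{no09}--\cite{daw12}. Yu, Shi and Yuan \cite{ysy} recently extended this theory to composite problems with sub-Weibull gradient noise. For a known horizon and tail parameter $\theta\ge1$, their distributed mirror descent has error $O((\log(T/\delta))^{2\theta}/\sqrt T)$ with probability $1-\delta$. The hidden coefficient grows polynomially with the number of agents $m$, the connectivity period $B$ and the inverse of the smallest weight $\eta$.

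The order $1/\sqrt T$ cannot be improved even for one agent \cite{ny}. Hence the whole benefit or cost of a network lies in the coefficient of $1/\sqrt T$. The network supplies more samples, which reduces the noise $\sigma$. Pooling them takes time, however, and a nonsmooth problem needs many sequential steps.

There are two standard ways to handle this conflict. One can pool the samples of all agents at every step, as in mini-batching \cite{dekel}. If information needs $mB$ rounds to cross the network, the coefficient is $G\sqrt{mB}+\sigma/\sqrt m$. Alternatively, each agent can work alone on a local subproblem, with occasional updates of dual variables \cite{llz}--\cite{kov}. This moves the network into a lower-order term, but the coefficient $G+\sigma$ gains nothing from the other agents' samples.

We show that both approaches can be far from optimal, and we identify the optimal coefficient. All results are for the Euclidean norm, independent oracle calls, known constants and unrestricted messages. The contributions are as follows.
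\begin{itemize}
\item For the network class of \cite{ysy}, we find the high-probability minimax rate for long horizons, up to absolute constants, jointly in $G,\sigma,m,B,\eta$ and $\delta$ (Theorem \ref{thm:class}). For example, if $B$ and $\eta$ are constant and $\sigma^2=mG^2$, both standard approaches have coefficient of order $G\sqrt m$, whereas the optimal order is $Gm^{1/4}$. The lower bound covers all randomized algorithms.

\item The sub-Weibull tail parameter affects this rate only through a constant factor. The weight assumption does matter: if it is dropped, as \cite{ysy} proposes to attempt, the middle entry of the minimum disappears from the minimax rate (Corollary \ref{cor}).

\item We introduce the quorum depth, which counts how many successive batches of about $1+\sigma^2/G^2$ samples a network can assemble. It determines the long-horizon rate within a factor $O(\log m)$ on every graph sequence with bounded flooding time, for a worst-case starting round (Theorem \ref{thm:each}). For identical objectives without regularizers, it determines the minimax expected error within an absolute constant, on every graph sequence and at every horizon (Theorem \ref{thm:hom}).
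\end{itemize}

\noindent\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm and $\Pi_Z$ is the projection onto a closed convex set $Z$. Logarithms are natural, $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Problem setting}

The agents form the set $\V=[m]$, with $m\ge2$. In round $t$ they communicate over a directed graph $(\V,\mathcal E_t)$, where $(j,i)\in\mathcal E_t$ means that $i$ hears $j$. The graph sequence is deterministic and every graph contains all self-loops. The problem is
\begin{equation}\label{problem}
\min_{x\in\X}F(x)=\frac1m\sum_{i=1}^m\big[f_i(x)+\psi_i(x)\big],
\end{equation}
where $\X\subset\mathbb R^n$ is closed, convex and possibly unbounded. Agent $i$ knows its regularizer $\psi_i$. It can access $f_i$ only through stochastic subgradients.

\begin{ass}\label{a:noise}
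A call by agent $i$ at $x\in\X$ returns $\hat g=g_i(x)+\xi$, where $g_i(x)\in\partial f_i(x)$, $\E\xi=0$ and $\E\|\xi\|^2\le\sigma^2$. The answer is a measurable function of $i$, $x$ and a random seed. The seeds of different calls are independent.
\end{ass}

The noise is called sub-Weibull$(\theta,\kappa)$ if $\E\exp((\|\xi\|/\kappa)^{1/\theta})\le2$. The next condition is the network model of \cite{ysy}, \cite{rnv10}.

\begin{ass}\label{a:net}
(a) For each $j\ge0$, the union of the graphs in the block of rounds $jB+1,\dots,(j+1)B$ is strongly connected. (b) For each $t$ there is a doubly stochastic matrix $W_t$ with $[W_t]_{ij}\ge\eta$ if $(j,i)\in\mathcal E_t$, and $[W_t]_{ij}=0$ otherwise. Here $0<\eta\le1/2$.
\end{ass}

\begin{ass}\label{a:obj}
On $\X$, each $f_i$ is convex and $G$-Lipschitz with $\|g_i(x)\|\le G$, and each $\psi_i$ is convex and $G_\psi$-Lipschitz. The agents share a point $x_1\in\X$ within distance $R$ of a minimizer $x^*$.
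\end{ass}

We take $G,\sigma,R>0$ and write
\[
\bar G=G+G_\psi,\qquad L=\log(3/\delta),\qquad q_*=1+\lfloor\sigma^2/G^2\rfloor .
\]

In each round, every agent makes at most one oracle call and then sends an arbitrary message to its out-neighbors. After round $T$, agent $i$ outputs a point $\hat x_i\in\X$. Agents have identifiers, know the constants above as well as $T$ and $\delta$, and may use unlimited computation and shared randomness.

\begin{defi}
For a class $\mathcal N$ of graph sequences, $\varepsilon^*(\mathcal N,T,\delta)$ is the infimum of those $\varepsilon$ for which some algorithm guarantees
\[
\mathbb P\Big\{\max_{i\in\V}F(\hat x_i)-F(x^*)\le\varepsilon\Big\}\ge1-\delta
\]
in every dimension, for every instance satisfying Assumptions \ref{a:noise} and \ref{a:obj}, and for every sequence in $\mathcal N$.
\end{defi}

An \emph{event} is a pair $e=(i,t)$, which stands for agent $i$ at the start of round $t$. We write $(j,s)\prec(i,t)$, and call $(j,s)$ a \emph{predecessor} of $(i,t)$, if $s<t$ and there are agents $j=j_s,j_{s+1},\dots,j_t=i$ with $(j_r,j_{r+1})\in\mathcal E_r$ for $s\le r<t$. This is the causal order of Lamport \cite{lamport}. A decision taken at $e$ can depend only on oracle answers obtained at predecessors of $e$.

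The sequence has \emph{flooding time} $\tau$ if $(j,t)\prec(i,t+\tau)$ for all $i,j,t$. Assumption \ref{a:net}(a) gives $\tau=mB$. Indeed, any $mB$ consecutive rounds contain $m-1$ blocks, and each block informs a new agent until all are informed.

\begin{defi}\label{def:depth}
Fix a finite set $E$ of events and an integer $q\ge1$. The \emph{level} of an arbitrary event $e$ is defined by recursion on time. If $e$ has fewer than $q$ predecessors in $E$, then $\lev(e)=0$. Otherwise $\lev(e)$ is one plus the $q$th largest level among its predecessors in $E$.

For $A\subset\V$, let $H_q(A,s,P)=\max_i\lev(i,s+P+1)$, computed for $E=A\times\{s+1,\dots,s+P\}$. The \emph{quorum depth} is
\[
H_q(k,P)=\min\{H_q(A,s,P):\ s\ge0,\ |A|=k\}.
\]
\end{defi}

Thus an agent passes a level once it has heard of $q$ samples taken at that level.

\section{Main results and discussions}

We first describe a routine called \emph{quorum descent}. It runs on $E=A\times\{s+1,\dots,s+P\}$ with a quorum size $q$, a stepsize $\alpha$, a closed convex set $Z\subset\X$, a starting point $w\in Z$ and correction maps $b_i$.

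An event $e$ of positive level has at least $q$ predecessors in $E$ of level $\lev(e)-1$ (Lemma \ref{lem:level}). Let $\Pa(e)$ consist of the lexicographically first $q$ of them. Define
\begin{equation}\label{qd}
x_e=\begin{cases}w,&\lev(e)=0,\\[2pt] \Pi_Z\Big(\frac1q\sum_{e'\in\Pa(e)}x_{e'}^+\Big),&\lev(e)\ge1,\end{cases}
\qquad x_e^+=x_e-\alpha\big(\hat g_e+b_i(x_e)\big).
\end{equation}
The second formula applies to $e=(i,t)\in E$, and $\hat g_e=g_e+\xi_e$ is the answer to agent $i$'s call at $x_e$. All agents, including those outside $A$, forward the points and the link history known to them. So agent $i$ can evaluate \eqref{qd} without knowing future graphs.

Given an event $o$ of level $h\ge1$, put $\pi_o=1$. Working downward through the levels, let each event divide its weight equally among its parents:
\begin{equation}\label{weights}
\pi_{e'}=\frac1q\sum_{e:\,e'\in\Pa(e)}\pi_e,\qquad p_{e'}=\frac{\pi_{e'}}h\qquad(e'\in E,\ \lev(e')<h).
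\end{equation}
All other weights are zero. On each level $0,\dots,h-1$ the numbers $\pi_e$ sum to one and are at most $1/q$. Hence $p$ is a probability vector. It depends only on the graphs and on $o$.

The vector $p$ may favor a few agents, which would bias the objective. The full method corrects this by giving every agent a quota. A \emph{plan} consists of an integer $P\ge\tau$ and positive integers $q_k,h_k$ with $H_{q_k}(k,P)\ge h_k$ for each $k\in[m]$. Given a plan, set
\begin{gather*}
c_k=\frac{G^2+\sigma^2/q_k}{h_k},\qquad \bar c=\frac1m\sum_{k=1}^m\sqrt{c_k},\qquad N_k=\Big\lceil\frac{\sqrt{c_k}}{\bar c}\Big\rceil,\qquad \omega_k=\frac1{mN_k},\\
K=\Big\lfloor\frac T{17mP}\Big\rfloor,\qquad \bar\sigma^2=\frac{\sigma^2}{4m^2P},\qquad \rho=\bar\sigma\sqrt{\frac KL},\qquad
\gamma=\frac1R\Big(\frac{K\bar c^2}m+K\bar\sigma^2+\bar G^2L\Big)^{1/2}.
\end{gather*}
Replace $\X$ by its intersection with the ball of radius $R$ about $x_1$. The agents keep a common point $z\in\X$ and a common dual vector $\mathbf y=(y_i,y_i')_{i\in\V}$ in
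\[
\mathcal Y=\Big\{\mathbf y:\ \max_i\|y_i\|\le G,\ \ \sum_i(y_i+y_i')=0\Big\}.
\]
Initially $z=x_1$ and $\mathbf y=0$. The \emph{distributed quorum subgradient method} (DQSM) runs $K$ epochs, each with four steps.

\begin{enumerate}
\item \emph{Sweep.} Let $Z=\{x\in\X:\|x-z\|\le G/\gamma\}$, $b_i(x)=\gamma(x-z)-y_i$ and $w=z$. Give each agent the quota $Q_i=1/m$. For $k=m,m-1,\dots,1$, repeat the following \emph{period} while $\sum_iQ_i>(k-1)/m$.

Run quorum descent for $P$ rounds with $A=\{i:Q_i>0\}$, $q=q_k$ and $\alpha=\omega_k/(\gamma h_k)$. Flood the results for $\tau$ rounds. Take the first event $o$ of level $h_k$, and let $p(i)$ be the total weight that $p$ gives to agent $i$. Let $\lambda$ be the largest number in $[0,1]$ with
\[
\lambda\omega_kp(i)\le Q_i\ \text{ for all }i,\qquad \lambda\omega_k\le\sum_iQ_i-\frac{k-1}m .
\]
Set $\mu_e=\lambda\omega_kp_e$ for the events of this period. Decrease each $Q_i$ by $\lambda\omega_kp(i)$ and replace $w$ by $(1-\lambda)w+\lambda x_o$.

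\item \emph{Local step.} Agent $i$ forms $\bar x_i=m\sum_{e=(i,t)}\mu_ex_e$ and
\[
x_i'=\arg\min_{x\in\X}\Big\{\psi_i(x)-\ip{y_i'}{x}+\frac\gamma2\|x-z\|^2\Big\},\qquad g_i'=y_i'+\gamma(z-x_i').
\]

\item \emph{Resampling.} For each of its events with $\mu_e>0$, the agent averages $\lceil4m^2P\mu_e\rceil$ fresh answers at $x_e$. The results of Steps 2 and 3 are flooded. Let $\tilde g$ be the $\mu$-weighted sum of these averages, projected onto the ball of radius $G+\rho$ about the origin.

\item \emph{Update.} Replace $z$ and $\mathbf y$ by
\[
z^+=\Pi_\X\Big(z-\frac1{5\gamma}\Big(\tilde g+\frac1m\sum_ig_i'\Big)\Big),\qquad
\mathbf y^+=\Pi_{\mathcal Y}\big(\mathbf y-\gamma(\bar x_i-z,\,x_i'-z)_{i\in\V}\big).
\]
\end{enumerate}

Every agent outputs the average $\hat x$ of the points $x_i'$ over all agents and epochs, or $x_1$ if $K=0$. Lemma \ref{lem:schedule} shows that the method is well defined and fits into $T$ rounds. We begin with a bound that holds for any plan.

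\begin{thm}\label{thm:general}
Let Assumptions \ref{a:noise} and \ref{a:obj} hold, and let the graph sequence have flooding time $\tau$. For any plan, any $T\ge1$ and any $\delta\in(0,1)$, DQSM satisfies, with probability at least $1-\delta$,
\[
F(\hat x)-F(x^*)\le CR\Big(\bar c\sqrt{\frac PT}+\sigma\sqrt{\frac L{mT}}+\frac{\bar GmPL}T\Big).
\]
\end{thm}

The next theorem is our main result. Put
\begin{equation}\label{S}
S=G+\sigma\sqrt{\frac Lm}+\min\Big\{\sigma,\ \sqrt{G\sigma}\,\Big(\frac B\eta\Big)^{1/4},\ G\sqrt{mB}\Big\}.
\end{equation}

\begin{thm}\label{thm:class}
Let $\mathcal N$ be the class of all sequences satisfying Assumption \ref{a:net}.

(i) For all $T\ge1$ and $\delta\in(0,1)$,
\[
\varepsilon^*(\mathcal N,T,\delta)\le CR\Big(\frac S{\sqrt T}+\frac{\bar Gm^2BL}T\Big).
\]

(ii) If $\delta\le1/20$ and $T\ge mB+q_*L/m$, then $\varepsilon^*(\mathcal N,T,\delta)\ge cRS/\sqrt T$. This holds even if $\psi_i=0$, $\|\xi\|\le\sigma$ almost surely, and the agents know the graph sequence in advance.

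Consequently, $\varepsilon^*(\mathcal N,T,\delta)\asymp RS/\sqrt T$ for $\delta\le1/20$ and $T\ge(\bar G/G)^2m^4B^2L^2+q_*L/m$.
\end{thm}

For $\sigma\ge G$ there are three regimes. If $\sigma^2/G^2\le B/\eta$, pooling samples does not improve the order of the rate. If $\sigma^2/G^2\ge m^2B\eta$, network-wide pooling is optimal. Well inside the interval between these thresholds, pooling among nearby agents beats both, although the agents have different objectives and their neighborhoods keep changing.

\begin{cor}\label{cor}
(a) If the variance bound in Assumption \ref{a:noise} is replaced by the sub-Weibull$(\theta,\kappa)$ condition, Theorem \ref{thm:class} holds with $\kappa$ in place of $\sigma$ and with constants depending only on $\theta$.

(b) If Assumption \ref{a:net}(b) is dropped, Theorem \ref{thm:class} holds with the middle entry of the minimum in \eqref{S} deleted.
\end{cor}

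We next pass from a class of networks to a single one.

\begin{thm}\label{thm:each}
Fix a graph sequence with finite flooding time, and let $\mathcal N$ be the class of its time shifts. The limits $v_k=\lim_{P\to\infty}H_{q_*}(k,P)/P$ exist and are positive. Put
\[
\Lambda=\max_{k\in[m]}\frac{k}{m\sqrt{v_k}}.
\]
For $\delta\le1/20$ and all sufficiently large $T$,
\[
c\Big(G\Lambda+\sigma\sqrt{\frac Lm}\Big)\le\frac{\sqrt T}R\,\varepsilon^*(\mathcal N,T,\delta)\le C\Big(G\Lambda(1+\log m)+\sigma\sqrt{\frac Lm}\Big).
\]
\end{thm}

\begin{thm}\label{thm:hom}
Consider the instances under Assumptions \ref{a:noise} and \ref{a:obj} with $f_1=\dots=f_m$ and all $\psi_j=0$. Fix any known graph sequence, any $T\ge1$ and any agent $i$. Let $h$ be the level of $(i,T+1)$ for $E=\V\times[T]$ and $q=q_*$. The dimension-free minimax value of $\E F(\hat x_i)-F(x^*)$ lies between
\[
\frac{GR}{6\sqrt{h+1}}\qquad\text{and}\qquad\frac{3GR}{\sqrt{h+1}}.
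\]
\end{thm}

We now compare with the closest work. Optimal methods for nonsmooth DO with exact subgradients are known for fixed \cite{scaman} and time-varying \cite{kov} networks. The stochastic method of \cite{llz} uses $O((G^2+\sigma^2)R^2/\varepsilon^2)$ samples per agent on a fixed graph. These results do not determine how much of the noise a network can remove.

For a common objective, Woodworth et al.\ \cite{graph} prove lower bounds in terms of the depth and size of an oracle graph, without separating $\sigma$ from $G$. Their depth corresponds to $q=1$ in Definition \ref{def:depth}. For smooth problems with intermittent communication, \cite{interm} shows that the better of mini-batching and single-machine computation is optimal up to logarithms. Its hard oracle returns rare large values, whereas ours has bounded noise.

Tyurin and Richt\'arik \cite{tr} balance the radius of a group against its size on fixed networks. For a common objective on a line, this already produces a square-root tradeoff like the middle entry of \eqref{S}. Their method for different objectives waits for the whole network at every step. Theorem \ref{thm:class} shows that the tradeoff persists for different convex objectives on changing graphs, and gives its exact dependence on $B$ and $\eta$. Bandwidth limits on fixed networks are studied in \cite{band}.

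Several tools are borrowed. The primal-dual outer loop follows the idea of communication sliding \cite{llz}, with an extragradient correction as in \cite{ss} and truncation as in \cite{nazin}. The levels resemble threshold logical clocks in asynchronous consensus \cite{ford}. Our hard function replaces the maximum in the construction of Nemirovski and Yudin \cite{ny} by a sum of the $q$ largest terms, and it is hidden by a random rotation as in \cite{ws}.

\begin{rmk}
The analysis in \cite{ysy} allows general norms and dependence between agents, and its method sends one vector per round. Our results do not cover that setting. Some independence is necessary for any speedup: if all agents share one seed in each round, the proof of Proposition \ref{pro:conf} applies with $T$ in place of $mT$. A message of DQSM contains $O(mP)$ vectors and the link history of one period, a size that does not grow with $T$.
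\end{rmk}

\section{Preliminary lemmas and basic estimates}

\begin{lem}\label{lem:level}
Levels have the following properties.
\begin{enumerate}
\item[(a)] If $e'\prec e$, then $\lev(e')\le\lev(e)$.
\item[(b)] An event $e$ has fewer than $q$ predecessors in $E$ of level $\lev(e)$.
\item[(c)] For each $0\le l<\lev(e)$, it has at least $q$ predecessors in $E$ of level exactly $l$.
\item[(d)] Enlarging $E$ does not decrease any level.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from transitivity, (b) from the definition, and (d) by induction on time. For (c), let $h=\lev(e)\ge1$. Among $e$ and its predecessors, choose a $\prec$-minimal event of level $h$. Its predecessors in $E$ have level at most $h-1$, and the $q$th largest of their levels is $h-1$. This proves the case $l=h-1$. Induction and transitivity give the others.
\end{proof}

\begin{lem}\label{lem:schedule}
The sweep is well defined and has at most $4m$ periods. Its weights $\mu_e$ are deterministic, and they sum to $1/m$ for each agent. An epoch takes at most $17mP$ rounds.
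\end{lem}
\begin{proof}
During stage $k$ we have $\sum_iQ_i>(k-1)/m$ and $Q_i\le1/m$, so $|A|\ge k$. By the definition of a plan and Lemma \ref{lem:level}(c),(d), the event $o$ exists by the end of the $P$ rounds. Stage $k$ distributes total weight $1/m$, so it has at most $N_k$ periods with $\lambda=1$. Also $\sum_kN_k\le2m$. A period with $\lambda<1$ exhausts a quota or ends a stage, which happens at most $2m$ times. At the end all quotas vanish. None of these choices depends on oracle answers.

Each agent has at most $4mP$ weighted events, so it resamples at most $4mP+4mP$ times. The epoch therefore takes at most $4m(P+\tau)+8mP+\tau\le17mP$ rounds.
\end{proof}

The next lemma is a convenient form of Bernstein's inequality.

\begin{lem}\label{lem:conc}
Let $X_\nu,U_\nu,M_\nu$, $\nu\in[K]$, be adapted to a filtration $(\mathcal F_\nu)$, and let $a,b>0$. Suppose that $X_\nu\le\min\{b,U_\nu+M_\nu\}$, $U_\nu\ge0$, $\E[M_\nu|\mathcal F_{\nu-1}]=0$ and $\E[U_\nu+M_\nu^2/b\,|\mathcal F_{\nu-1}]\le a$. Then $\sum_\nu X_\nu\le3Ka+bL$ with probability at least $1-\delta/3$.
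\end{lem}
\begin{proof}
Let $Y_\nu=\min\{b,U_\nu+M_\nu\}$. Then $|Y_\nu|\le\min\{b,U_\nu\}+|M_\nu|$, so $Y_\nu^2\le2bU_\nu+2M_\nu^2$. Since $\exp(x)\le1+x+x^2$ for $x\le1$,
\[
\E[\exp(Y_\nu/b)|\mathcal F_{\nu-1}]\le1+3a/b\le\exp(3a/b).
\]
Iterate this bound and apply Markov's inequality.
\end{proof}

We now show that quorum descent behaves like $h$ subgradient steps with batch size $q$, although the members of a batch query different points.

\begin{lem}\label{lem:qd}
In quorum descent, write $d_e=g_e+b_i(x_e)$ for $e=(i,t)\in E$. Suppose that $\|d_e\|\le V$ and that $Z$ lies in the ball of radius $r_0$ about a point $z$. Let $o$ have level $h\ge1$. There are random variables $U\ge0$ and $M$, and a random vector $\Xi$, such that for all $u\in Z$,
\begin{equation}\label{qdineq}
\sum_ep_e\ip{d_e}{x_e-u}\le\frac{\|w-u\|^2-\|x_o-u\|^2}{2\alpha h}+\ip{\Xi}{u-z}+U+M.
\end{equation}
Conditionally on the history before the run, $\E\Xi=0$, $\E M=0$ and
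\[
\E U\le\frac\alpha2\Big(V^2+\frac{\sigma^2}q\Big),\qquad \E\|\Xi\|^2\le\frac{\sigma^2}{qh},\qquad \E M^2\le\frac{(r_0+\alpha V)^2\sigma^2}{qh}.
\]
\end{lem}
\begin{proof}
For an event $e$ of positive level, let $\tilde x_e$ and $\bar\xi_e$ be the averages of $x_{e'}-\alpha d_{e'}$ and of $\xi_{e'}$ over $e'\in\Pa(e)$. Nonexpansiveness of $\Pi_Z$ and convexity of the squared norm give
\begin{align*}
\|x_e-u\|^2&\le\|\tilde x_e-u\|^2-2\alpha\ip{\bar\xi_e}{\tilde x_e-u}+\alpha^2\|\bar\xi_e\|^2\\
&\le\frac1q\sum_{e'\in\Pa(e)}\Big[\|x_{e'}-u\|^2-2\alpha\ip{d_{e'}}{x_{e'}-u}\Big]+\alpha^2\big(V^2+\|\bar\xi_e\|^2\big)-2\alpha\ip{\bar\xi_e}{\tilde x_e-u}.
\end{align*}
Multiply by $\pi_e/(2\alpha h)$ and sum over the levels $1,\dots,h$. By \eqref{weights}, the squared distances telescope. We obtain \eqref{qdineq} with
\[
\Xi=\sum_ep_e\xi_e,\qquad U=\frac\alpha{2h}\sum_{\lev(e)\ge1}\pi_e\big(V^2+\|\bar\xi_e\|^2\big),\qquad M=-\frac1h\sum_{\lev(e)\ge1}\pi_e\ip{\bar\xi_e}{\tilde x_e-z}.
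\]

Order the calls by level, breaking ties arbitrarily. This order is deterministic, and a query point depends only on seeds of lower levels. By Assumption \ref{a:noise}, the noises are martingale differences in this order. Hence $\E\|\bar\xi_e\|^2\le\sigma^2/q$, and $\E\|\Xi\|^2\le\sigma^2\sum_ep_e^2\le\sigma^2/(qh)$.

The coefficient of $\xi_{e'}$ in $M$ is $-(qh)^{-1}\sum_{e:\,e'\in\Pa(e)}\pi_e(\tilde x_e-z)$. Its norm is at most $p_{e'}(r_0+\alpha V)$, and it depends only on seeds of levels below $\lev(e')$. The claims about $M$ follow.
\end{proof}

\section{Deriving the core bounds}

\subsection{Estimates on the quorum depth}

Part (c) below is the source of the middle entry in \eqref{S}. Its proof rests on a tension. If levels rise slowly, many samples stay relevant, and connectivity forces each of them to spread. Yet an agent can learn of fewer than $q$ samples per level.

\begin{pro}\label{pro:depth}
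Let $|A|=k\ge1$ and $H=H_q(A,s,P)$. Then:
\begin{enumerate}
\item[(a)] $P\le(H+1)q$;
\item[(b)] $P\le(H+1)(\lceil q/k\rceil+\tau)$ if the flooding time is $\tau$;
\item[(c)] $P\le4(H+1)\big(B+q/k+\sqrt{qmB/(\eta k)}\big)$ under Assumption \ref{a:net}.
\end{enumerate}
\end{pro}
\begin{proof}
An agent in $A$ gains a level every $q$ rounds from its own events, which proves (a). If all agents have level at least $l$, then the next $\lceil q/k\rceil$ rounds contain $q$ events of $E$ of level at least $l$. After $\tau$ further rounds, all agents have level at least $l+1$. This proves (b).

For (c), write $l_i(t)=\lev(i,t)\in\{0,\dots,H\}$. Let $\mathcal K_i(t)$ be the set of predecessors of $(i,t)$ in $E$ of level $l_i(t)$. By Lemma \ref{lem:level}, $|\mathcal K_i(t)|<q$. The set only grows while $l_i$ is constant. So at most $q(H+1)$ events ever enter $\mathcal K_i$, and each enters once.

\emph{Step 1: few edges join different levels.} Call $(j,i)\in\mathcal E_t$ \emph{unsteady} if $l_j(t)\ne l_i(t)$ or $l_i(t+1)\ne l_i(t)$. Double stochasticity gives $\sum_{i,j}[W_t]_{ij}(l_j(t)-l_i(t))=0$. Also $l_i(t+1)\ge l_j(t)$ on every edge. Therefore
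\[
\sum_{i,j}[W_t]_{ij}|l_j(t)-l_i(t)|=2\sum_{i,j}[W_t]_{ij}(l_j(t)-l_i(t))_+\le2\sum_i\big(l_i(t+1)-l_i(t)\big).
\]
Summing over the $P$ rounds shows that at most $2mH/\eta$ edges are unsteady for the first reason. There are at most $mH$ level changes, and in-degrees are at most $1/\eta$. So at most $3mH/\eta$ edges are unsteady in total.

\emph{Step 2: an upper bound on live events.} Let $J\ge P/B-2$ be the number of blocks contained in the window. For a block starting at round $t_0$, call $e$ \emph{live} if the set $I_e=\{i:e\in\mathcal K_i(t_0)\}$ is nonempty. Let $\mathcal L$ be the number of pairs consisting of a block and an event live for it.

In each block fewer than $q$ events have $I_e=\V$. For any other live event, choose an edge $(j,i)\in\mathcal E_t$ in the block with $j\in I_e$ and $i\notin I_e$. There are two cases.

Suppose that $j$ is the tail of some unsteady edge in this block. Since $e\in\mathcal K_j(t_0)$, Step 1 bounds the number of such pairs by $3qmH/\eta$.

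Otherwise the chosen edge and the self-loops of $j$ in this block are all steady. Then $l_i(t+1)=l_i(t)=l_j(t)=\lev(e)$, and $e\prec(i,t+1)$. So $e$ enters $\mathcal K_i$ during the block. This accounts for at most $qm(H+1)$ pairs. Altogether,
\begin{equation}\label{live}
\mathcal L\le qJ+\frac{4qm(H+1)}\eta .
\end{equation}

\emph{Step 3: a lower bound on live events.} Fix $i\in A$. The $J$ block starts split into at most $H+1$ runs on which $l_i$ is constant. At the start numbered $r=0,1,\dots$ within a run, the last $rB$ events of agent $i$ are live. A run of length $a$ therefore contributes at least $Ba(a-1)/2$ pairs. Put $x=J/(H+1)$. Summing over runs and agents, the Cauchy--Schwarz inequality gives $\mathcal L\ge kBJ(x-1)/2$.

If $x\ge2$, comparison with \eqref{live} gives $kBx/4\le q+4qm/(\eta x)$. In all cases, then,
\[
x\le2+\frac{4q}{kB}+4\sqrt{\frac{qm}{\eta kB}}.
\]
Since $P\le(J+2)B\le(H+1)(x+2)B$, part (c) follows.
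\end{proof}

\subsection{High-probability estimates for the sweep}

Let $i(e)$ denote the agent of event $e$. The residual of an epoch is
\begin{equation}\label{res}
\mathcal R=\max_{u\in\X}\Big\{\sum_e\mu_e\Big[\ip{g_e-y_{i(e)}}{x_e-u}+\frac\gamma2\|x_e-z\|^2\Big]-\frac{3\gamma}2\|u-z\|^2\Big\}.
\end{equation}
A subscript $\nu$ indicates the epoch, and $\mathcal F_\nu$ is the history up to the end of epoch $\nu$.

\begin{pro}\label{pro:sweep}
Under the hypotheses of Theorem \ref{thm:general}, with probability at least $1-\delta/3$,
\[
\sum_{\nu=1}^K\mathcal R_\nu\le\frac{27K\bar c^2/m+4G^2L}\gamma .
\]
\end{pro}
\begin{proof}
Fix an epoch and condition on its past. The vector $v=\sum_e\mu_e(g_e-y_{i(e)})$ has norm at most $2G$. The maximum in \eqref{res} is attained at $\Pi_\X(z-v/(3\gamma))$, which lies in $Z$. Moreover,
\[
\mathcal R\le\frac{2G^2}\gamma+\frac{G^2}{2\gamma}+\frac{\|v\|^2}{6\gamma}\le\frac{4G^2}\gamma=:b.
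\]

Apply Lemma \ref{lem:qd} to each period, with $V=3G$ and $r_0=G/\gamma$. Since $\alpha\le1/\gamma$, we have $r_0+\alpha V\le4G/\gamma$. Multiply \eqref{qdineq} by $\lambda\omega_k=\lambda\gamma\alpha h_k$. The next starting point $w^+=(1-\lambda)w+\lambda x_o$ satisfies
\[
\lambda\big(\|w-u\|^2-\|x_o-u\|^2\big)\le\|w-u\|^2-\|w^+-u\|^2.
\]
Summing over the periods therefore gives, for all $u\in Z$,
\begin{equation}\label{sum}
\sum_e\mu_e\ip{d_e}{x_e-u}\le\frac\gamma2\|z-u\|^2+\ip{\Xi}{u-z}+U+M,
\end{equation}
where $\Xi,U,M$ now denote the weighted sums.

The numbers $\lambda\omega_k$ sum to $1/m$ in each stage, so
\[
\sum_{\rm periods}\lambda\omega_k^2c_k=\frac1m\sum_k\omega_kc_k\le\frac{\bar c^2}m .
\]
The contributions of different periods to $\Xi$ and $M$ are martingale differences. Lemma \ref{lem:qd} thus yields $\E M=0$ and
\[
\E U\le\frac{9\bar c^2}{2m\gamma},\qquad\E\|\Xi\|^2\le\frac{\bar c^2}m,\qquad\E M^2\le\frac{16G^2\bar c^2}{m\gamma^2}.
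\]
In \eqref{sum}, use $d_e=g_e-y_{i(e)}+\gamma(x_e-z)$ together with
\[
2\ip{x_e-z}{x_e-u}\ge\|x_e-z\|^2-\|u-z\|^2,\qquad \ip{\Xi}{u-z}\le\frac{\|\Xi\|^2}{2\gamma}+\frac\gamma2\|u-z\|^2.
\]
This gives $\mathcal R\le\big(U+\|\Xi\|^2/(2\gamma)\big)+M$. Lemma \ref{lem:conc} now applies with $a=9\bar c^2/(m\gamma)$.
\end{proof}

\subsection{High-probability estimates for the resampling}

Let $\bar g=\sum_e\mu_eg_e$ and $\zeta=\tilde g-\bar g$. All agents resample simultaneously, which is why the confidence term has the factor $1/\sqrt m$.

\begin{pro}\label{pro:res}
Under the hypotheses of Theorem \ref{thm:general}, if $K\ge1$, then with probability at least $1-2\delta/3$,
\[
\sum_\nu\|\zeta_\nu\|^2\le5K\bar\sigma^2+8G^2L,\qquad\sum_\nu\ip{\zeta_\nu}{x^*-z_\nu}\le10R\bar\sigma\sqrt{KL}+4GRL.
\]
\end{pro}
\begin{proof}
Before projection, the estimate equals $\bar g+\xi$. Conditionally on the sweep, $\E\xi=0$ and
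\[
\E\|\xi\|^2\le\sum_{e:\,\mu_e>0}\frac{\mu_e^2\sigma^2}{4m^2P\mu_e}=\bar\sigma^2.
\]
Since $\|\bar g\|\le G$, we have $\|\zeta\|\le\min\{\|\xi\|,2G+\rho\}$. The projection moves the estimate by at most $(\|\xi\|-\rho)_+\le\|\xi\|^2/(4\rho)$. So the conditional mean of $\zeta$ has norm at most $\bar\sigma^2/(4\rho)$.

For the first sum, use Lemma \ref{lem:conc} with $U_\nu=\|\zeta_\nu\|^2$, $M_\nu=0$, $a=\bar\sigma^2$ and $b=(2G+\rho)^2$. For the second, note that $\|x^*-z_\nu\|\le2R$. Let $M_\nu$ be the summand minus its mean given $\mathcal F_{\nu-1}$, and take $U_\nu=R\bar\sigma^2/(2\rho)$, $b=2R(2G+\rho)$ and $a=5R\bar\sigma^2/(2\rho)$. Substituting $\rho=\bar\sigma\sqrt{K/L}$ gives both bounds.
\end{proof}

\subsection{Lower bounds}

The levels that drive quorum descent also limit every other algorithm.

\begin{pro}\label{pro:lower}
Fix a graph sequence, a nonempty set $A\subset\V$, a horizon $T$ and an agent $i$. Let $h$ be the level of $o=(i,T+1)$ for $E=A\times[T]$ and $q=q_*$. For every algorithm there is an instance satisfying Assumptions \ref{a:noise} and \ref{a:obj} such that, with probability at least $1/2$,
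\[
F(\hat x_i)-F(x^*)\ge\frac{|A|}m\cdot\frac{GR}{3\sqrt{h+1}}.
\]
In this instance $\|\xi\|\le\sigma$, all $\psi_j$ vanish, and the agents in $A$ have the same function. The dimension is polynomial in $m,T,q_*$.
\end{pro}
\begin{proof}
Put $D=2q(h+1)$ and $\beta=R/(8D^{3/2})$. Let $\X$ be the ball of radius $R$ about $x_1=0$, and let $a_1,\dots,a_D$ be a uniformly random orthonormal family in $\mathbb R^n$. Agents outside $A$ have the zero function and a noiseless oracle. Agents in $A$ have
\[
\varphi(x)=\frac G{\sqrt q}\max_{I\subset[D],\,|I|=q}\ \sum_{l\in I}\big(\ip{a_l}{x}-3\beta l\big).
\]
This function is convex and $G$-Lipschitz. The oracle takes the first maximizing set $I$, draws $l$ uniformly from $I$, and returns $G\sqrt q\,a_l$. We say that it \emph{reveals} $l$. Its mean is the subgradient $Gq^{-1/2}\sum_{l\in I}a_l$, and its noise has norm exactly $G\sqrt{q-1}\le\sigma$. We may assume that every agent makes a call in every round.

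\emph{Step 1: hidden directions cannot be guessed.} Let $x_e$ be the query at event $e$, or the output if $e=o$. Call an index \emph{hidden at $e$} if no predecessor of $e$ revealed it. We claim that, with probability at least $1/2$,
\begin{equation}\label{hidden}
|\ip{a_l}{x_e}|\le\beta\qquad\text{for all such $e$ and all $l$ hidden at $e$.}
\end{equation}
Fix the algorithm's random bits and a table $\iota:E\to[D]$. Consider the artificial run in which each $e\in E$ is answered by $G\sqrt q\,a_{\iota(e)}$. In this run, $x_e$ is a function of the vectors $a_{\iota(e')}$ with $e'\prec e$. Given those vectors, any other $a_l$ is uniform on the unit sphere of a subspace of dimension at least $n-D$. The spherical cap bound \cite[Lemma 2.2]{ball} gives
\[
\mathbb P\{|\ip{a_l}{x_e}|>\beta\}\le2\exp\Big(-\frac{(n-D)\beta^2}{2R^2}\Big)=2\exp\Big(-\frac{n-D}{128D^3}\Big).
\]
There are at most $D^{mT}$ tables, $m(T+1)$ events and $D$ indices. Since $h\le T$, a dimension $n$ polynomial in $m,T,q$ makes the union bound at most $1/2$. The actual run coincides with the artificial run for the table of indices it reveals. This proves the claim.

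\emph{Step 2: levels limit the revealed indices.} Assume \eqref{hidden}. We show by induction on time that a call at $e\prec o$ of level $j$ reveals an index at most $2q(j+1)$. Note that $j\le h$.

By induction and Lemma \ref{lem:level}(a), all indices above $2q(j+1)$ are hidden at $e$. Predecessors of level below $j$ revealed indices at most $2qj$. By Lemma \ref{lem:level}(b), fewer than $q$ predecessors in $E$ have level $j$. So at least $q$ indices $l'$ in $(2qj,2q(j+1)]$ are hidden at $e$. For each such $l'$ and each $l>2q(j+1)$,
\[
\ip{a_l}{x_e}-3\beta l\le\beta-3\beta l<-\beta-3\beta l'\le\ip{a_{l'}}{x_e}-3\beta l'.
\]
Thus $l$ belongs to no maximizing set, which completes the induction.

\emph{Step 3: the output is suboptimal.} The same count shows that at least $q$ indices are hidden at $o$. Hence
\[
\varphi(x_o)\ge-4\beta DG\sqrt q=-\tfrac12GR\sqrt{q/D}.
\]
At the feasible point $-RD^{-1/2}\sum_la_l$, the value of $\varphi$ is at most $-GR\sqrt{q/D}$. The gap is at least $GR/\sqrt{8(h+1)}$, and $F=|A|\varphi/m$. Averaging over the random family gives a fixed instance with the stated property.
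\end{proof}

We next construct networks on which levels rise slowly. Put
\begin{equation}\label{Theta}
\Theta=\min\big\{q_*,\ \sqrt{q_*B/\eta},\ mB\big\}.
\end{equation}

\begin{pro}\label{pro:net}
There are a sequence satisfying Assumption \ref{a:net} and a set $A$ with $|A|\ge m/4$ with the following property. For $T\ge mB$, $E=A\times[T]$ and $q=q_*$, every $i\in A$ satisfies $\lev(i,T+1)+1\le16T/\Theta$.
\end{pro}
\begin{proof}
Set $r=\lfloor\min\{1/\eta,m\}/2\rfloor$, $\ell=\lceil\Theta/(4rB)\rceil$ and $\Delta=r\ell B$. Then $\Theta^2\le qB\min\{1/\eta,m\}\le4rqB$. Either $\ell=1$ or $\ell\le\Theta/(2rB)$. In both cases,
\begin{equation}\label{rl}
r\ell\le m/2,\qquad\Delta\ge\Theta/4,\qquad q/\ell\ge\Theta/2.
\end{equation}

A \emph{unit} consists of one directed path of $r\ell$ relays and $r$ directed paths of $\ell$ agents, called legs. The last relay has an edge to the first agent of every leg. The last agent of every leg has an edge to the first relay of the next unit. Arrange $\lfloor m/(2r\ell)\rfloor$ units in a cycle, and use the remaining agents to lengthen one relay path. The set $A$ of leg agents has size at least $m/4$.

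Give weight $1/2$ to the edges between relays and weight $1/(2r)\ge\eta$ to the others. At each agent the incoming and outgoing weights are equal and at most $1/2$. Self-loops therefore complete them to a doubly stochastic matrix with diagonal entries at least $1/2$. Use this matrix when $B$ divides $t$, and the identity otherwise. Assumption \ref{a:net} holds.

Divide time into intervals of $\Delta$ rounds. A causal path between different legs crosses a whole relay path, so its endpoints cannot lie in the same interval. Suppose that all events of $E$ before some interval have level below $l$. By Lemma \ref{lem:level}(c), a leg event of level $l+j$ in this interval has at least $jq$ predecessors in $E$ of level at least $l$. They all lie in the same interval and the same leg, so $jq\le\ell\Delta$. Starting from $l=0$, we obtain
\[
\lev(i,T+1)+1\le\Big\lceil\frac{T+1}\Delta\Big\rceil\Big(1+\frac{\ell\Delta}q\Big)\le2T\Big(\frac1\Delta+\frac\ell q\Big)\le\frac{16T}\Theta,
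\]
where we used $T\ge\Delta$ and \eqref{rl}.
\end{proof}

The last lower bound is a standard two-point argument.

\begin{pro}\label{pro:conf}
If $\delta\le1/20$ and $T\ge q_*L/m$, then $\varepsilon^*(\mathcal N,T,\delta)\ge c\sigma R\sqrt{L/(mT)}$ for every nonempty class $\mathcal N$, even with $\psi_i=0$ and $\|\xi\|\le\sigma$.
\end{pro}
\begin{proof}
Let $a^2=\log(1/\delta)/(32mT)$. Then $a\le1/4$ and $a\sigma\le G$. On $\X=[-R,R]$ with $x_1=0$, give all agents the function $\pm a\sigma x$, with a common unknown sign. The oracle returns $\sigma/2$ with probability $1/2\pm a$, and $-\sigma/2$ otherwise. An output with error below $a\sigma R$ identifies the sign.

The two laws of the $mT$ answers have Kullback--Leibler divergence at most $16a^2mT=\frac12\log(1/\delta)$. Any test between two laws of divergence at most $d$ errs under one of them with probability at least $\exp(-d)/4$ \cite[Theorem 2.2]{tsy}. Here that probability is $\sqrt\delta/4>\delta$.
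\end{proof}

\section{Proofs of main theorems}

\begin{proof}[Proof of Theorem \ref{thm:general}]
If $K=0$, the claim follows from $F(x_1)-F(x^*)\le\bar GR$. Assume $K\ge1$. Fix an epoch and any $\mathbf u=(u_i,u_i')_i\in\mathcal Y$, and define
\[
\mathcal G=\frac1m\sum_i\Big[f_i(\bar x_i)+\psi_i(x_i')-\ip{u_i}{\bar x_i}-\ip{u_i'}{x_i'}\Big]-F(x^*).
\]
By Lemma \ref{lem:schedule} and convexity, $\frac1m\sum_i[f_i(\bar x_i)-f_i(x^*)]\le\sum_e\mu_e\ip{g_e}{x_e-x^*}$. Optimality of $x_i'$ gives $\psi_i(x_i')-\psi_i(x^*)\le\ip{g_i'}{x_i'-x^*}$. The components of $\mathbf y$ sum to zero, and so do those of $\mathbf u$. Hence $\mathcal G\le\mathcal A_1+\mathcal A_2+\mathcal A_3+\mathcal A_4$, where
\begin{align*}
\mathcal A_1&=\sum_e\mu_e\ip{g_e-y_{i(e)}}{x_e-z^+},&
\mathcal A_2&=\frac1m\sum_i\ip{g_i'-y_i'}{x_i'-z^+},\\
\mathcal A_3&=\Big\langle\bar g+\frac1m\sum_ig_i',\,z^+-x^*\Big\rangle,&
\mathcal A_4&=\frac1m\sum_i\big[\ip{y_i-u_i}{\bar x_i-z}+\ip{y_i'-u_i'}{x_i'-z}\big].
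\end{align*}
We bound $\mathcal A_1$ by \eqref{res} and Jensen's inequality, and $\mathcal A_2$ by the identity $g_i'-y_i'=\gamma(z-x_i')$. For $\mathcal A_3$ and $\mathcal A_4$ we use the two projection steps, with Young's inequality for $\ip{\zeta}{z-z^+}$. This gives
\begin{align*}
\mathcal A_1&\le\mathcal R+\frac{3\gamma}2\|z^+-z\|^2-\frac\gamma{2m}\sum_i\|\bar x_i-z\|^2,\\
\mathcal A_2&\le\frac\gamma2\|z^+-z\|^2-\frac\gamma{2m}\sum_i\|x_i'-z\|^2,\\
\mathcal A_3&\le\frac{5\gamma}2\big(\|z-x^*\|^2-\|z^+-x^*\|^2\big)-2\gamma\|z^+-z\|^2+\ip{\zeta}{x^*-z}+\frac{\|\zeta\|^2}{2\gamma},\\
\mathcal A_4&\le\frac{\|\mathbf y-\mathbf u\|^2-\|\mathbf y^+-\mathbf u\|^2}{2\gamma m}+\frac\gamma{2m}\sum_i\big(\|\bar x_i-z\|^2+\|x_i'-z\|^2\big).
\end{align*}
All squared displacements cancel in the sum. Summing over epochs gives, simultaneously for all $\mathbf u\in\mathcal Y$,
\begin{equation}\label{tele}
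\sum_\nu\mathcal G_\nu\le\frac{5\gamma R^2}2+\frac{\|\mathbf u\|^2}{2\gamma m}+\sum_\nu\Big[\mathcal R_\nu+\ip{\zeta_\nu}{x^*-z_\nu}+\frac{\|\zeta_\nu\|^2}{2\gamma}\Big].
\end{equation}

A convex Lipschitz function on $\X$ has a convex extension to $\mathbb R^n$ with the same Lipschitz constant. So we can choose $u_i\in\partial f_i(\hat x)$ and $s_i\in\partial\psi_i(\hat x)$ with norms at most $G$ and $G_\psi$. Put $u_i'=s_i-\frac1m\sum_j(u_j+s_j)$. Then $\mathbf u\in\mathcal Y$ and $\|\mathbf u\|^2\le4m\bar G^2$. The subgradient inequalities at $\hat x$ show that, in every epoch,
\[
\mathcal G\ge F(\hat x)-F(x^*)+\Big\langle\frac1m\sum_j(u_j+s_j),\ \frac1m\sum_ix_i'-\hat x\Big\rangle .
\]
By the definition of $\hat x$, the last term sums to zero over the epochs. Now combine \eqref{tele} with Propositions \ref{pro:sweep} and \ref{pro:res} and the definition of $\gamma$. With probability at least $1-\delta$,
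\[
F(\hat x)-F(x^*)\le\frac{30\gamma R^2}K+10R\bar\sigma\sqrt{\frac LK}+\frac{4GRL}K\le CR\Big(\frac{\bar c}{\sqrt{mK}}+\bar\sigma\sqrt{\frac LK}+\frac{\bar GL}K\Big).
\]
Since $K\ge T/(34mP)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Considering the cases $\sigma\le G$ and $\sigma>G$ separately in \eqref{S} and \eqref{Theta} shows that
\[
S\asymp G\sqrt\Theta+\sigma\sqrt{L/m},\qquad G\sqrt{q_*/m}\le S.
\]

(i) Take $\tau=mB$ and $P=32\tau$, and put
\[
\Theta_k=\frac{q_*}k+\min\Big\{q_*,\ \sqrt{\frac{q_*mB}{\eta k}},\ \tau\Big\}\le\frac mk\Big(\frac{q_*}m+\Theta\Big).
\]
If the middle entry attains this minimum, then $q_*\ge B$, and so that entry is at least $B$. In every case, Proposition \ref{pro:depth} therefore gives $P\le8(H_{q_*}(k,P)+1)\Theta_k$.

If $q_*\le k\tau$, then $\Theta_k\le2\tau$ and $P/(8\Theta_k)\ge2$. We may thus take $q_k=q_*$ and $h_k=\lceil P/(16\Theta_k)\rceil$. Then $c_kP\le32G^2\Theta_k$.

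If $q_*>k\tau$, take $q_k=k\tau$ and $h_k=1$, which Proposition \ref{pro:depth}(b) permits. Then $c_k\le2G^2q_*/(k\tau)$, so $c_kP\le64G^2\Theta_k$.

This plan is valid for every sequence in $\mathcal N$. Since $\sum_kk^{-1/2}\le2\sqrt m$, it satisfies
\[
\bar c\sqrt P\le16G\sqrt{q_*/m+\Theta}\le CS.
\]
Theorem \ref{thm:general} now proves (i).

(ii) Propositions \ref{pro:lower} and \ref{pro:net} give $\varepsilon^*\ge GR\sqrt{\Theta/T}/48$. Proposition \ref{pro:conf} gives $\varepsilon^*\ge c\sigma R\sqrt{L/(mT)}$. The larger of these is at least $cRS/\sqrt T$.

The final assertion follows from $S\ge G$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) The sub-Weibull condition gives $\mathbb P\{\|\xi\|>t\}\le2\exp(-(t/\kappa)^{1/\theta})$, and integration gives $\E\|\xi\|^2\le2\Gamma(2\theta+1)\kappa^2$. Conversely, noise bounded by $(\log2)^\theta\kappa$ is sub-Weibull$(\theta,\kappa)$. Apply the two parts of Theorem \ref{thm:class} with the corresponding values of $\sigma$.

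(b) Assumption \ref{a:net}(b) enters the upper bound only through Proposition \ref{pro:depth}(c). Omitting that estimate deletes the middle entry. For the lower bound, apply Theorem \ref{thm:class}(ii) with $\eta=1/m$. The middle entry is then the geometric mean of the other two, so it does not affect the minimum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:each}]
Write $H(P)=H_{q_*}(k,P)$. In any window with $k$ sampling agents, all agents have level at least $H(P)$ after $P+\tau$ rounds. By induction on time, their later levels exceed those of a fresh window, started at that moment, by at least $H(P)$. Thus $H(P+\tau+P')\ge H(P)+H(P')$. Fekete's lemma, applied to $P\mapsto H((P-\tau)_+)$, shows that $v_k$ exists. Proposition \ref{pro:depth}(a) and the bound $H(P)\le P$ give $1/q_*\le v_k\le1$.

Choose $P\ge\tau$ so large that $h_k:=H_{q_*}(k,P)\ge v_kP/2$ for all $k$, and take $q_k=q_*$. Then
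\[
\bar c\sqrt P\le\frac{2G}m\sum_kv_k^{-1/2}\le2G\Lambda\sum_k\frac1k .
\]
Theorem \ref{thm:general} gives the upper bound for large $T$.

For the lower bound, take $k$ attaining $\Lambda$. For large $T$ there are a shift $s$ and a set $A$ of size $k$ with $H_{q_*}(A,s,T)+1\le2v_kT$. Apply Proposition \ref{pro:lower} to the shifted sequence, and combine the result with Proposition \ref{pro:conf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hom}]
The lower bound is Proposition \ref{pro:lower} with $A=\V$. For the upper bound, output $x_1$ if $h=0$. Otherwise run quorum descent on $\V\times[T]$ with $q=q_*$, $b_j=0$, $w=x_1$ and $\alpha=R/(G\sqrt h)$, where $Z$ is the part of $\X$ within distance $R$ of $x_1$. Take $o=(i,T+1)$. Agent $i$ can compute $\hat x_i=\sum_ep_ex_e$, since every weighted event precedes $o$. Lemma \ref{lem:qd} with $z=x_1$ and $u=x^*$, together with convexity, gives
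\[
\E F(\hat x_i)-F(x^*)\le\frac{R^2}{2\alpha h}+\frac\alpha2\Big(G^2+\frac{\sigma^2}{q_*}\Big)\le\frac{3GR}{2\sqrt h}\le\frac{3GR}{\sqrt{h+1}}.\qedhere
\]
\end{proof}

\section{Conclusions and discussions}

For Euclidean nonsmooth problems with independent noise and unrestricted messages, the value of a network is measured by how fast it can assemble successive batches of about $1+\sigma^2/G^2$ samples. This principle yields the long-horizon minimax rate for the standard time-varying model, up to absolute constants. It also separates the roles of two common assumptions. Sub-Weibull tails give the same rate as finite variance, whereas doubly stochastic weights bounded away from zero can improve the rate by a power of $m$.

Several questions remain open. We have not shown that the term of order $m^2B/T$ in Theorem \ref{thm:class} is necessary, so the minimax rate for different objectives at short horizons is unresolved. Theorem \ref{thm:each} leaves a logarithmic gap. We also do not know whether the optimal rate can be reached with one vector per message, and we have not treated non-Euclidean norms.

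\end{document}
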